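# Operator-norm posterior contraction for nonparanormal directed acyclic graphs under local sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank likelihood allows Bayesian learning of a nonparanormal directed acyclic graph (DAG) without a model for the margins. For a horseshoe prior on the Cholesky factor, Nazari and Arashi state the operator-norm contraction rate $\sqrt{(s_0+p)\log p/n}$, where $p$ is the dimension and the number of edges satisfies $s_0=o(\sqrt{n/\log p})$. This rate tends to zero only if $p\log p=o(n)$. We prove contraction at the rate $\sqrt{s_*\log(np)/n}$, where $s_*\le\min(2s_0+1,\,s_0+p)$ counts only the nodes and edges near a single vertex. When the prior is conditioned on a spectral bound and a growing degree bound, the total number of edges is unrestricted. For graphs of bounded degree with subexponential growth or a diagonally dominant precision matrix, the rate is $\sqrt{\log(np)/n}$ whenever $\log p=o(n)$. No beta-min condition is required, and the rate is minimax optimal for $p\ge n$. For bounded in-degree we also obtain selection consistency at signal strength $\sqrt{\log(np)/n}$. All results concern the exact rank likelihood.

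**Keywords:** Directed acyclic graph, Horseshoe prior, Minimax rate, Nonparanormal distribution, Posterior contraction, Rank likelihood, Transport inequality

## 1 Introduction

A sparse Gaussian DAG with a known ordering can be learned from far fewer observations than it has edges, because its likelihood splits into one small regression per node. Cao, Khare and Ghosh (2019) and Lee, Lee and Lin (2019) use this structure to obtain posterior rates that depend on the degree and on $\log p$. The nonparanormal model of Liu, Lafferty and Wasserman (2009) allows arbitrary continuous margins. Frequentist rank-based estimators keep the logarithmic dependence on $p$ in this model (Liu et al., 2012; Xue and Zou, 2012; Zhao, 2026).

The natural Bayesian tool for unknown margins is the rank likelihood of Hoff (2007). It is an integral over $np$ latent variables and does not split over nodes. Hoff, Niu and Wellner (2014) proved its local asymptotic normality in fixed dimension. Murray et al. (2013), Mulgrave and Ghosal (2018) and Feldman and Gu (2026) proved posterior consistency.

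The closest work is Nazari and Arashi (2026a), who combine the rank likelihood with a horseshoe DAG prior in a model called NPN-DAG-HS. Their Theorem 6.1 gives the operator-norm rate $\sqrt{(s_0+p)\log p/n}$ for graphs with $s_0=o(\sqrt{n/\log p})$ edges. Its proof equates divergences between rank laws with divergences between latent Gaussian laws, whereas passing to ranks gives only an inequality. We do not rely on it. Nazari and Arashi (2026b) allow $\log p=o(n)$ by treating normal scores as Gaussian data, and obtain selection consistency for coefficients of order $\{\log(np)/n\}^{1/4}$.

We show that the operator-norm error of the exact rank posterior is governed by local features of the graph. Write $\ell=\log(np)$. Theorem 5.1 replaces $s_0+p$ in the rate by a local count $s_*$, and replaces the bound on $s_0$ by a local condition. It applies, for example, to a chain or a lattice with $p=\exp(n^{0.9})$ nodes. Proposition 5.3 gives a matching lower bound, and Theorem 5.4 gives selection consistency. Table 1 compares these results with earlier ones.

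**Table 1.** Posterior results for sparse graphs. The last column is the order of the smallest coefficient required for selection.

| Work | Likelihood | Operator-norm rate | $s_0\gg n$ | Selection |
|---|---|---|---|---|
| Lee, Lee and Lin (2019) | Gaussian, fractional | depends on degree and $\log p$ | yes | $(\log p/n)^{1/2}$ |
| Nazari and Arashi (2026a) | rank | $\sqrt{(s_0+p)\log p/n}$ | no | $(\log p/n)^{1/2}$ |
| Nazari and Arashi (2026b) | normal-score plug-in | none | yes | $(\ell/n)^{1/4}$ |
| This paper | rank | $\sqrt{s_*\ell/n}$ | yes | $(\ell/n)^{1/2}$ |

The usual argument by tests and prior mass pays for every edge of the graph, so it cannot reach $s_0\gg n$. We instead compare each parameter with one in which only the inaccurate columns are changed, as in a Peierls argument. The main work is to bound the effect of this change on the rank likelihood, uniformly in $p$.

Several ingredients come from elsewhere. Hoff, Niu and Wellner (2014) identified the column scales as the relevant nuisance parameters. Zhao (2026) uses the concentration of a Gaussian column around its normal scores, together with the regression of one column on another, as we do in Lemma A.1. The blockwise monotone cones in that lemma come from isotonic regression (Bellec, 2018). Lemma A.3 is a Dobrushin-type comparison in the spirit of Marton (2004) and Wu (2006). Related bounds for marginals appear in Cui, Liu and Tong (2024) and Lacker and Zhou (2025).

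**Organization.** Section 2 introduces notation and the local quantities. Section 3 specifies the prior, and Section 4 extracts a Gaussian factor from the rank likelihood. The results are stated in Section 5 and discussed in Section 6. Appendix A contains the proofs.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute entries and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The $j$th column of a matrix $B$ is $B_j$. Throughout, $n\to\infty$, $p=p_n\ge2$, $N=n-1$ and $\ell=\log(np)$. A subscript $0$ marks the truth.

**Definition 2.1.** A random vector $X\in\mathbb R^p$ is nonparanormal with correlation matrix $\Sigma$ if $(f_1(X_1),\dots,f_p(X_p))\sim\mathcal N_p(0,\Sigma)$ for some strictly increasing functions $f_j$.

We observe $n$ independent copies of $X$ and denote their columnwise ranks by $R$. Write
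$$\Omega=\Sigma^{-1}=LD^{-1}L^\top,\qquad T=D^{1/2}LD^{-1/2},$$
with $L$ unit upper triangular and $D$ diagonal. For $k<j$, the DAG $\mathcal D$ has the edge $k\to j$ exactly when $L_{kj}\ne0$. The matrix $T$ is the Cholesky factor of the latent vector rescaled to have unit innovation variances. It determines the other parameters through
$$D_{jj}=1/\{(TT^\top)^{-1}\}_{jj},\qquad L=D^{-1/2}TD^{1/2}.\tag{1}$$
If the spectrum of $\Sigma$ lies in $[\nu,1/\nu]$, then $\nu\le D_{jj}\le1$. The spectrum of $TT^\top=D^{1/2}\Omega D^{1/2}$ then lies in $[\nu^2,1/\nu]$, so
$$\|T\|_{\rm op}\le1/\nu,\qquad\|T^{-1}\|_{\rm op}\le1/\nu.\tag{2}$$

Let $F_j$ consist of $j$ and its parents in $\mathcal D_0$. Put $d_j=|F_j|$ and $d=\max_jd_j$. With $\operatorname{dist}$ denoting distance in the skeleton of $\mathcal D_0$, define
$$s(r)=\max_k\sum_{j:\,\operatorname{dist}(j,k)\le r}d_j .$$
The sum counts the nodes of a ball and the edges pointing into them. The limit $s(\infty)$ is the largest number of nodes plus edges in a connected component. Hence $s(r)\le s(\infty)\le\min(2s_0+1,\,s_0+p)$.

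The next quantity measures how small perturbations at all nodes can accumulate at one node.

**Definition 2.2.** The locality index $\Lambda$ is the smallest number with the following property. If elements $x_1,\dots,x_p$ of a real Hilbert space satisfy
$$\Big\langle x_j,\sum_k\Omega_{0,jk}x_k\Big\rangle\le\|x_j\|\quad\text{for all }j,$$
then $\max_j\|x_j\|\le\Lambda$.

**Proposition 2.3.** *Let the spectrum of $\Sigma_0$ lie in $[\nu,1/\nu]$.*

1. *Always $\nu\le\Lambda\le\sqrt{s(\infty)}/\nu$.*
2. *If positive numbers $w_j$ satisfy $\Omega_{0,jj}w_j-\sum_{k\ne j}|\Omega_{0,jk}|w_k\ge1$ for all $j$, then $\Lambda\le\max_jw_j$.*
3. *If every ball of radius $r$ has at most $b(r)$ nodes, for a fixed function with $\log b(r)=o(r)$, then $\Lambda$ is bounded in terms of $\nu$ and $b$.*

Part 3 covers bounded bandwidth and lattices. Part 2 imposes no growth condition, and gives $\Lambda\le1/\eta$ under diagonal dominance with margin $\eta$. It also applies if sign changes of the variables make all off-diagonal entries of $\Omega_0$ nonpositive, as happens when each node has at most one parent. In that case one may take $w_j=\sum_k|\Sigma_{0,jk}|$.

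## 3 The NPN-DAG-HS model

We use the hierarchy of Nazari and Arashi (2026a). Draw $\pi\sim\mathrm{Beta}(1,(np)^a)$ and include each edge $k\to j$, $k<j$, independently with probability $\pi$. For included edges set
$$\tilde L_{kj}=\tilde D_{jj}^{1/2}\tau_j\lambda_{kj}\xi_{kj},\qquad\tau_j,\lambda_{kj}\sim C_+(0,1),\quad\xi_{kj}\sim\mathcal N(0,1).$$
Here $C_+$ is the half-Cauchy law, $\tilde D_{jj}$ is $C_+(0,1)$ restricted to $[(np)^{-2},(np)^2]$, and all these factors are independent.

Ranks carry no information about the scales of the latent variables. Contraction must therefore refer to the parameters $(L,D,\Omega)$ of the correlation matrix implied by $(\tilde L,\tilde D)$. These are given by (1) with
$$T_{kj}=\tilde D_{kk}^{1/2}\tau_j\lambda_{kj}\xi_{kj}.\tag{3}$$

Call this prior $\Pi_\star$. It differs from the original in two respects. The restriction on $\tilde D$ removes prior mass $O(n^{-2}p^{-1})$. The second Beta parameter is $(np)^a$ with $a$ large, where the original contraction proof uses $p^{2+u}$ with $u>0$.

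Let $\Pi$ be $\Pi_\star$ conditioned on $T\in\Theta$, where
$$\Theta=\{T:\ \|T\|_{\rm op}\le M,\ \|T^{-1}\|_{\rm op}\le M,\ \text{all in-degrees and out-degrees}\le K\},\qquad K=\lfloor c_0\sqrt{n/\ell}\rfloor .$$
Spectral restrictions (Sagar et al., 2021) and degree restrictions (Lee, Lee and Lin, 2019) are also used for Gaussian data. Neither prior depends on $s_0$, $s(r)$ or $\Lambda$, and both allow an edge between any two nodes.

## 4 Rank likelihood and its Gaussian factor

Centring a column preserves its ranks. We therefore work in $\mathbb H=\{z\in\mathbb R^n:\sum_iz_i=0\}$, which has dimension $N$. Let $\mathcal C_j\subset\mathbb H$ be the closed cone of vectors ordered like the $j$th data column. The rank likelihood is
$$\mathcal L(T)=(2\pi)^{-Np/2}\int_{\mathcal C_1\times\dots\times\mathcal C_p}\exp\{-\tfrac12\|ZT\|_F^2\}\,dZ.\tag{4}$$

Let $W$ be the true centred latent sample, scaled so that the vectors $\varepsilon_j=WT_{0,j}$ are independent standard Gaussians in $\mathbb H$. Let $\mu\in\mathbb H$ be the vector of expected standard normal order statistics, and let $\hat Z_j$ be its rearrangement lying in $\mathcal C_j$. Define
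$$\mathcal S_j=\{v\in\mathbb H:\ \langle v,\hat Z_j\rangle=0,\ W_j+v\in\mathcal C_j\},\qquad\mathcal S=\prod_j\mathcal S_j .$$

**Proposition 4.1.** *Almost surely, each $\mathcal S_j$ is a compact convex set of dimension $N-1$ that contains $0$. Up to a factor free of $T$,*
$$\mathcal L(T)=\int_{(0,\infty)^p}\exp\Big\{-\sum_jh_j(\Gamma_j)\Big\}\Psi(\Gamma)\,d\kappa,\qquad\Gamma=\operatorname{diag}(\kappa)T,$$
*where*
$$h_j(\gamma)=\tfrac12\|W\gamma\|^2-(N-1)\log\gamma_j,\qquad\Psi(\Gamma)=\int_{\mathcal S}\exp\{-\langle W\Gamma,V\Gamma\rangle-\tfrac12\|V\Gamma\|_F^2\}\,dV .$$

The first factor is essentially the Gaussian likelihood of the unobserved sample, and it splits over nodes. All coupling between nodes in the integrand lies in $\Psi$. Lemma A.4 shows that $\Psi$ affects the comparison with an accurate parameter no more than Gaussian sampling noise does.

## 5 Theoretical properties

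Fix $M>2$. The proof provides constants $c_0>0$ and $a_0$ depending only on $M$. For each fixed $a\ge a_0$ it provides constants $C_0$ and $C_1$ depending only on $(M,a)$. Set
$$s_*=s\big(C_0\,d\log(2d)\big),\qquad s_{\rm loc}=\min\{s(\infty),\ d\,s_*\Lambda^2\},\qquad\epsilon_n=\sqrt{s_*\ell/n}.$$

### 5.1 Assumptions

**Assumption 1** (Bounded spectrum). The spectrum of $\Sigma_0$ lies in $[\nu,1/\nu]$, where $\nu=2/M$.

**Assumption 2** (Known order). The labelling $1,\dots,p$ is a topological order of $\mathcal D_0$.

**Assumption 3** (Local sparsity). $s_{\rm loc}=o(\sqrt{n/\ell})$.

Assumption 3 holds whenever every connected component has $o(\sqrt{n/\ell})$ nodes and edges. It also holds for large connected graphs when $s_*$ and $\Lambda$ are moderate. No smoothness of the margins is assumed.

### 5.2 Contraction and selection

**Theorem 5.1.** *Under Assumptions 1–3,*
$$\mathrm E_0\,\Pi\Big(\|L-L_0\|_{\rm op}+\|D-D_0\|_{\rm op}+\|\Omega-\Omega_0\|_{\rm op}>C_1\epsilon_n\ \Big|\ R\Big)=O\Big(\frac1{np}\Big).$$
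*If $s_0+1=o(\sqrt{n/\ell})$, then Assumption 3 holds automatically, and the conclusion also holds for the unconditioned prior $\Pi_\star$.*

When $p$ is at least a fixed positive power of $n$, we have $\ell\asymp\log p$. The second assertion then covers the whole sparsity range of Nazari and Arashi (2026a), and improves $s_0+p$ to $s_*\le2s_0+1$. The first assertion allows far more edges than observations. If the skeleton has bounded degree, then $d$ and $s_*$ are bounded, which gives the following case.

**Corollary 5.2.** *Suppose that Assumptions 1 and 2 hold, the skeleton has bounded degree, and $\Lambda^4\ell=o(n)$. Then $\Pi(\cdot\mid R)$ contracts in operator norm at the rate $\sqrt{\ell/n}$. If $\Lambda$ is bounded, the only restriction on the dimension is $\log p=o(n)$.*

A standard lower bound shows that the dependence on $s_*$ and $p$ cannot be improved.

**Proposition 5.3.** *Let $p\ge n$ and $1\le m=o(\sqrt{n/\ell})$. There are $c>0$ and a family of truths satisfying Assumptions 1–3, each with $s_*=2m+1$, over which*
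$$\inf_{\hat L}\ \sup\ P_0\big(\|\hat L-L_0\|_{\rm op}\ge c\epsilon_n\big)\ge\tfrac12$$
*for large $n$. This holds even if the latent Gaussian sample is observed.*

The same method recovers the graph.

**Theorem 5.4.** *Suppose that Assumptions 1–3 hold and $d\le\bar d$ for a constant $\bar d$. If $a$ is large enough in terms of $(M,\bar d)$, there is $C_2=C_2(M,a,\bar d)$ such that*
$$\min_{k\to j\text{ in }\mathcal D_0}|L_{0,kj}|\ge C_2\sqrt{\ell/n}\quad\text{implies}\quad\mathrm E_0\,\Pi(\mathcal D\ne\mathcal D_0\mid R)=O\Big(\frac1{np}\Big).$$

## 6 Discussion

Under local sparsity, the exact rank posterior attains the Gaussian minimax rate in operator norm, although its likelihood does not factorize.

Three questions remain open. First, we do not know whether the condition on $\Lambda$ in Corollary 5.2 is necessary. It may exclude rapidly expanding graphs with strong edges. Second, we remove the conditioning on $\Theta$ only when $s_0=o(\sqrt{n/\ell})$. Third, we have not treated an unknown ordering or a Bernstein–von Mises theorem. The latter would require a sharper form of Lemma A.4.

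## Appendix A. Proofs

Constants $C$ and $c$ depend only on $M$ and may change from line to line. A constant $A=A(M,a)\ge1$ is chosen in Section A.3, and $C_A$ may depend on it as well. The constants are fixed in the order $c_0,a_0,A,C_0$. All statements are for large $n$. We take $c_0\le1/2$, so that $K\ell\le\sqrt{N\ell}$. Assumption 3 gives $\ell=o(n)$ and $s_*\le Cs_{\rm loc}=o(K)$.

We use three standard facts.

**(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $m\le N$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** Let $\rho$ have density proportional to $e^{-H}$ on a convex subset of a Euclidean space, with $H-\alpha\|\cdot\|^2/2$ convex and $\alpha>0$. Then $\mathrm{KL}(\rho'\|\rho)\ge\frac\alpha2\mathcal W_2^2(\rho',\rho)$ for every $\rho'$, where $\mathcal W_2$ is the quadratic Wasserstein distance. This is Talagrand's inequality in the form of Bobkov and Ledoux (2000).

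**(F3)** The projection of a standard Gaussian vector onto the monotone cone of $\mathbb R^m$ has mean squared norm $\sum_{i\le m}1/i$ (Amelunxen et al., 2014).

### A.1 Proofs of Propositions 2.3 and 4.1

*Proof of Proposition 2.3.* Let $(x_j)$ satisfy the inequalities of Definition 2.2.

For part 1, summing over a component gives $\nu\sum\|x_j\|^2\le\sum\|x_j\|$, and Cauchy–Schwarz gives the upper bound. For the lower bound, take $\|x_1\|=1/\Omega_{0,11}$ and all other $x_j=0$.

For part 2, suppose that $t=\max_j\|x_j\|/w_j$ is positive and attained at $j$. Then
$$1\ge\Omega_{0,jj}\|x_j\|-\sum_{k\ne j}|\Omega_{0,jk}|\,\|x_k\|\ge t .$$

For part 3, fix $j$ and work in its component. Put $w_k=e^{-\theta\operatorname{dist}(j,k)}$ and $y_k=w_kx_k$. The entry $\Omega_{0,kl}$ vanishes if $\operatorname{dist}(k,l)>2$. Multiplying the $k$th inequality by $w_k^2$ and summing gives
$$\sum_kw_k\|y_k\|\ge\sum_{k,l}\Omega_{0,kl}\frac{w_k}{w_l}\langle y_k,y_l\rangle\ge\{\nu-(e^{2\theta}-1)b(2)/\nu\}\sum_k\|y_k\|^2 .$$
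For small fixed $\theta$, it follows that $\|x_j\|\le2\|w\|/\nu$. Finally, $\|w\|^2\le\sum_rb(r)e^{-2\theta r}<\infty$. ∎

*Proof of Proposition 4.1.* By Chebyshev's sum inequality, $\langle z,\hat Z_j\rangle>0$ for every nonzero $z\in\mathcal C_j$. Also $W_j$ is almost surely interior to $\mathcal C_j$. This gives the properties of $\mathcal S_j$. It also shows that every nonzero $z\in\mathcal C_j$ is uniquely $\kappa_j(W_j+v)$ with $\kappa_j>0$ and $v\in\mathcal S_j$. The Jacobian is a constant times $\kappa_j^{N-1}$. Substitute in (4) and expand $\|(W+V)\Gamma\|_F^2$. ∎

### A.2 Lemmas for Theorem 5.1

Put $Q=T_0T_0^\top$, $G=Q^{-1}$ and $\sigma_j^2=G_{jj}$. Let $\rho_j$ be the probability measure on $\mathcal S_j$ with density proportional to
$$\exp\{-\langle WQ_j,v\rangle-\tfrac12Q_{jj}\|v\|^2\}.$$

**Lemma A.1** (Latent sample). *If $c_0$ is small enough, the following hold with probability $1-O(1/(np))$.*

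(a) *For all $k,l$ and all $j\ge k$,*
$$|\langle W_k,W_l\rangle-NG_{kl}|\le C\sqrt{N\ell},\qquad|\langle\varepsilon_j,W_k\rangle-N1\{k=j\}|\le C\sqrt{N\ell}.$$
*Moreover, $cN\|u\|^2\le\|Wu\|^2\le CN\|u\|^2$ whenever $u$ has at most $3K$ nonzero entries.*

(b) *For all $j$, $\int\|v\|^2d\rho_j(v)\le C\ell$.*

(c) *For all $k$, all $v\in\mathcal S_k$, all integers $1\le m\le K$, and all $x\in\{W_1,\dots,W_p,\varepsilon_1,\dots,\varepsilon_p\}$,*
$$|\langle x,v\rangle|\le C\sqrt{m\ell}\,\|v\|+C\sqrt{N\ell/m}.$$

*Proof.* (a) The first two bounds follow from Bernstein's inequality and a union bound. They give $|\|Wu\|^2-Nu^\top Gu|\le CK\sqrt{N\ell}\|u\|^2\le Cc_0N\|u\|^2$, which proves the last claim.

(b) Let $\psi(z)$ be the distance from the increasing rearrangement of $z$ to $\mu$. This function is 1-Lipschitz. A normal variable is an increasing Lipschitz function of a logistic variable, and the $i$th logistic order statistic has variance at most $2/i+2/(n+1-i)$. The variances of the normal order statistics therefore sum to at most $C\log n$. Centring $z$ can only decrease $\psi(z)$. Hence, by (F1), a standard Gaussian $z$ in $\mathbb H$ satisfies
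$$\mathrm E\psi(z)^2\le C\log n,\qquad\mathrm Ee^{\psi(z)^2/8}\le n^C.\tag{5}$$
In particular, $\|W_j-\sigma_j\hat Z_j\|\le C\sqrt\ell$ for all $j$, with the required probability.

If $v\sim\rho_j$, then $W_j+v$ is a draw from the conditional law of $W_j$ given the other columns, the ranks of $W_j$, and $\langle W_j,\hat Z_j\rangle$. It thus has the same unconditional law as $W_j$. Jensen's inequality and (5) give
$$\mathrm E_0\exp\Big\{\frac1{8\sigma_j^2}\int\|W_j+v-\sigma_j\hat Z_j\|^2d\rho_j(v)\Big\}\le n^C .$$
Markov's inequality, a union bound and the triangle inequality prove (b).

(c) Write $x=\beta W_k+\xi$, where $|\beta|\le C$ and $\xi$ is independent of $W_k$ and isotropic Gaussian in $\mathbb H$ with bounded variance. Since $v\perp\hat Z_k$,
$$|\langle W_k,v\rangle|=|\langle W_k-\sigma_k\hat Z_k,v\rangle|\le C\sqrt\ell\,\|v\|.$$
Adding an independent Gaussian multiple of $(1,\dots,1)$ makes $\xi$ isotropic in $\mathbb R^n$ and leaves $\langle\xi,v\rangle$ unchanged.

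Every real $t$ is within $e^{|t|}/m$ of the grid $\{\pm\log(m/i):1\le i\le m\}$, as one sees by taking $i=\lceil me^{-|t|}\rceil$. Round each entry of $W_k$ to the nearest point of $\sigma_k$ times this grid, and call the result $q$. Then $\|W_k-q\|$ is a 1-Lipschitz function of $W_k$ with mean at most $C\sqrt N/m$. As $\sqrt\ell\le\sqrt N/m$, (F1) gives $\|W_k-q\|\le C\sqrt N/m$, except with probability $(np)^{-4}$.

The level sets of $q$ divide the rows into at most $2m$ blocks. Let $\mathcal K$ be the cone of vectors ordered like $W_k$ within each block. It is a product of monotone cones and is independent of $\xi$. By (F3) and (F1), the projections of $\pm\xi$ onto $\mathcal K$ have norm at most $C\sqrt{m\ell}$, except with probability $(np)^{-4}$. Both $W_k+v-q$ and $W_k-q$ belong to $\mathcal K$, so
$$|\langle\xi,v\rangle|\le C\sqrt{m\ell}\,(\|v\|+2\|W_k-q\|).$$
A union bound over $(k,m,x)$ completes the proof. ∎

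From here through Step 5 of Section A.3, we work on the event of Lemma A.1.

Consider a candidate $\gamma$ for the $j$th column of $\Gamma$. It is supported in $\{1,\dots,j\}$ and has $\gamma_j>0$. Put
$$e_j(\gamma)=|\operatorname{supp}\gamma\setminus F_j|,\qquad\zeta_j(\gamma)=N\|\gamma-T_{0,j}\|^2+\ell\,e_j(\gamma),\qquad t_j=(A+1)d_j .$$
Call $\gamma$ *near* if $\zeta_j(\gamma)\le Ad_j\ell$, and *far* otherwise. A near column satisfies
$$|F_j\cup\operatorname{supp}\gamma|\le t_j\le K,\qquad\|\gamma-T_{0,j}\|_1\le t_j\sqrt{\ell/N}=o(1).\tag{6}$$

For a near column, join $k,l\in F_j\cup\operatorname{supp}\gamma$ when $|G_{kl}|>1/t_j$. *Pruning* sets to zero all entries whose index is not connected to $F_j$ in this graph. A column is *good* if it is near and unchanged by pruning. Thus pruning turns a near column into a good one. Let $\mathcal G$ be the set of matrices whose columns are all good. For $\Gamma'\in\mathcal G$, write $F_j'=F_j\cup\operatorname{supp}\Gamma_j'$ and $U=\Gamma'-T_0$.

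**Lemma A.2** (Good matrices). *If $C_0$ is large enough in terms of $(M,A)$, every $\Gamma'\in\mathcal G$ has the following properties. Each $F_j'$ lies within distance $\frac12C_0d\log(2d)$ of $j$, and*
$$\max_k\sum_{j:\,k\in F_j'}|F_j'|\le(A+1)s_*\le K,\qquad\|U\|_{\rm op}^2\le As_*\ell/N.\tag{7}$$
*Moreover, $\Gamma'=\operatorname{diag}(\kappa')T'$ with $T'\in\Theta$.*

*Proof.* We use the argument of Demko, Moss and Smith (1984). We have $G=\nu\sum_{i\ge0}(I-\nu Q)^i$, and $Q_{kl}=0$ if $\operatorname{dist}(k,l)>2$. Hence $|G_{kl}|\le Ce^{-c\operatorname{dist}(k,l)}$. Every element of $F_j'$ is therefore within distance $1+Ct_j\log(2t_j)$ of $j$. This proves the first claim and, by (6), the first bound in (7). For any $x\in\mathbb R^p$,
$$\|U^\top x\|^2\le\sum_j\|U_j\|^2\sum_{k\in F_j'}x_k^2\le(As_*\ell/N)\|x\|^2 .$$
Finally, $\|T'-T_0\|_{\rm op}\to0$, so (2) gives the spectral bounds in $\Theta$. The degree bounds follow from (7). ∎

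**Lemma A.3** (Local control of the latent columns). *Let $\Gamma'\in\mathcal G$. Let $P'$ be the probability measure on $\mathcal S$ whose density is proportional to the integrand of $\Psi(\Gamma')$. If $V\sim P'$, then*
$$\max_j\sum_{k\in F_j'}\mathrm E\|V_k\|^2\le C_As_{\rm loc}\ell\le K\ell .$$

*Proof.* Put $Q'=\Gamma'\Gamma'^\top$ and $\Delta=Q'-Q$. Given the other columns, $V_j$ has law $\rho_j'\propto e^{-\phi_j}\rho_j$, where
$$\phi_j(v)=\tfrac12\Delta_{jj}\|v\|^2+\Big\langle v,\ W\Delta_j+\sum_{k\ne j}Q'_{kj}V_k\Big\rangle .$$
Conditionally on those columns, couple $V_j$ optimally for $\mathcal W_2$ with $V_j^\circ\sim\rho_j$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Drawing each $V_j^\circ$ given $V$ places them all on one probability space. Let $Y=V-V^\circ$.

Applying (F2) in both directions gives
$$\tfrac12(Q_{jj}+Q'_{jj})\mathrm E\|Y_j\|^2\le\mathrm E\{\mathrm{KL}(\rho_j'\|\rho_j)+\mathrm{KL}(\rho_j\|\rho_j')\}=\mathrm E\{\phi_j(V_j^\circ)-\phi_j(V_j)\}.$$
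Expanding the right side and substituting $V=Y+V^\circ$, we obtain
$$\mathrm E\langle Y_j,YQ_j'\rangle\le-\mathrm E\langle Y_j,\eta_j\rangle,\qquad\eta_j=W\Delta_j+V^\circ Q_j'-Q_{jj}V_j^\circ.\tag{8}$$
By Lemma A.1(b), $\mathrm E\|V_j^\circ\|^2\le C\ell$. It remains to bound $Y$.

*Case 1: $s_{\rm loc}=s(\infty)$.* By Lemma A.2, $\Gamma'$ is block diagonal over the components of the skeleton. For a component $I$ we have $|I|\le s(\infty)\le K$ and
$$\|\Delta_{II}\|_F^2\le C\|U_{II}\|_F^2\le C_As(\infty)\ell/N .$$
Thus $\sum_{j\in I}\mathrm E\|\eta_j\|^2\le C_As(\infty)\ell$, by Lemma A.1(a). Summing (8) over $I$ and using $\lambda_{\min}(Q')\ge c$ gives $\sum_{j\in I}\mathrm E\|Y_j\|^2\le C_As(\infty)\ell$.

*Case 2: $s_{\rm loc}=ds_*\Lambda^2$.* By Lemma A.2, the columns of $Q'$ and $\Delta$ have at most $s_*$ nonzero entries, and $\|\Delta\|_{\rm op}\le C_A\sqrt{s_*\ell/N}$. Hence
$$\mathrm E\|\eta_j\|^2\le C_As_*\ell,\qquad\|\Delta_j\|_1\le C_As_*\sqrt{\ell/N}.$$
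Let $y_j=(\mathrm E\|Y_j\|^2)^{1/2}$ and $y_{\max}=\max_jy_j$. Then (8) implies
$$\mathrm E\langle Y_j,YQ_j\rangle\le C_A\big(\sqrt{s_*\ell}+s_*\sqrt{\ell/N}\,y_{\max}\big)\,y_j .$$
Recall that $Q=D_0^{1/2}\Omega_0D_0^{1/2}$. Apply Definition 2.2, after rescaling, to the vectors $D_{0,jj}^{1/2}Y_j$ in the Hilbert space of square-integrable random vectors. This gives
$$y_{\max}\le C_A\Lambda\big(\sqrt{s_*\ell}+s_*\sqrt{\ell/N}\,y_{\max}\big).$$
Since $\Lambda s_*\sqrt{\ell/N}\to0$, we get $y_{\max}^2\le C_A\Lambda^2s_*\ell$. The claim follows from $|F_j'|\le(A+1)d$. ∎

The constant in the next lemma does not depend on $A$, and $\Gamma$ need not be close to the truth.

**Lemma A.4** (Comparison with the Gaussian likelihood). *Let $\Gamma'\in\mathcal G$ and $\Gamma=\operatorname{diag}(\kappa)T$, with $T\in\Theta$ and $\kappa\in(0,\infty)^p$. Put $\delta=\Gamma-\Gamma'$ and $\bar\kappa_j=\max(\kappa_j,1/4)$. Then*
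$$\log\frac{\Psi(\Gamma)}{\Psi(\Gamma')}\le C\sqrt{N\ell}\,\big(\|\delta\|_1+K\|\delta\|_F^2\big)+(N-1)\sum_j\log\frac{\bar\kappa_j}{\kappa_j}.$$

*Proof.* Put $\bar\Gamma=\operatorname{diag}(\bar\kappa)T$ and $\bar\delta=\bar\Gamma-\Gamma'$. Rows and columns of $\delta$ and $\bar\delta$ have at most $3K$ nonzero entries. If $\kappa_k<1/4$, then $|\delta_{kk}|\ge1/2$, while row $k$ of $\bar\delta-\delta$ has Euclidean norm at most $M/4$. Therefore
$$\|\bar\delta\|_F\le C\|\delta\|_F,\qquad\|\bar\delta\|_1\le\|\delta\|_1+CK\|\delta\|_F^2.\tag{9}$$

*Small scales.* In $\Psi(\Gamma)$, take $(\kappa_j/\bar\kappa_j)V_j$ as the new variable. It lies in $\mathcal S_j$, because $\mathcal S_j$ is convex and contains $0$. Thus $\Psi(\Gamma)\le\bar\Psi\prod_j(\bar\kappa_j/\kappa_j)^{N-1}$, where
$$\bar\Psi=\int_{\mathcal S}e^{-\bar H(V)}dV,\qquad\bar H(V)=\langle W\Gamma,V\bar\Gamma\rangle+\tfrac12\|V\bar\Gamma\|_F^2 .$$

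*Transport.* Let $\bar P\propto e^{-\bar H}$ on $\mathcal S$, and let $e^{-H'}$ be the integrand of $\Psi(\Gamma')$. Apply (F2) with the Euclidean norm $V\mapsto\|V\Gamma'\|_F$. It gives a coupling of $V\sim\bar P$ and $V'\sim P'$ for which $Y=V-V'$ satisfies $\frac12\mathrm E\|Y\Gamma'\|_F^2\le\mathrm{KL}(\bar P\|P')$. Consequently,
$$\begin{aligned}\log\frac{\bar\Psi}{\Psi(\Gamma')}&=\mathrm E\{H'(V)-\bar H(V)\}-\mathrm{KL}(\bar P\|P')\\&\le\mathrm E\{H'(V)-\bar H(V)-\tfrac12\|Y\Gamma'\|_F^2\}\\&=-\mathrm E\Big\{\langle(W+V')\Gamma',V\bar\delta\rangle+\langle W\delta,V\Gamma'\rangle+\langle W\delta,V\bar\delta\rangle+\tfrac12\|V'\bar\delta+Y\bar\Gamma\|_F^2\Big\}.\end{aligned}\tag{10}$$
Put $y_k=(\mathrm E\|Y_k\|^2)^{1/2}$ and $\bar y^2=\sum_k\bar\kappa_k^2y_k^2$, so that $\sum_ky_k^2\le16\bar y^2$. By Lemma A.3, $(\mathrm E\|V_k\|^2)^{1/2}\le y_k+\sqrt{K\ell}$. We bound the four terms of (10), using $K\ell\le\sqrt{N\ell}$ throughout.

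*First term.* We have $(W+V')\Gamma_j'=\varepsilon_j+WU_j+V'\Gamma_j'$. The last two vectors have mean squared norm at most $CK\ell$, by Lemmas A.1(a) and A.3. Lemma A.1(c) with $m=1$ then gives
$$\mathrm E|\langle(W+V')\Gamma_j',V_k\rangle|\le C\sqrt{N\ell}+C\sqrt{K\ell}\,y_k .$$
Multiply by $|\bar\delta_{kj}|$, sum, and use the sparsity of the rows. In absolute value the first term is at most $C\sqrt{N\ell}\|\bar\delta\|_1+CK\sqrt\ell\,\|\bar\delta\|_F\,\bar y$.

*Second term.* Use Lemma A.1(c) with $m=|F_j'|$, together with $\|\Gamma_j'\|\le C$, $\|\Gamma_j'\|_1\le C\sqrt m$ and Lemma A.3. For every $l$,
$$\mathrm E|\langle W_l,V\Gamma_j'\rangle|\le C\sqrt{N\ell}+C\sqrt\ell\,\Big(|F_j'|\sum_{k\in F_j'}y_k^2\Big)^{1/2}.$$
Multiply by $|\delta_{lj}|$ and sum. By Cauchy–Schwarz, (7), and $\sum_j\|\delta_j\|_1^2\le3K\|\delta\|_F^2$, the second term is at most $C\sqrt{N\ell}\|\delta\|_1+CK\sqrt\ell\,\|\delta\|_F\,\bar y$ in absolute value.

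*Third term.* Lemma A.1(c) with $m=1$ bounds its absolute value by
$$C\sum_j\|\delta_j\|_1\sum_k|\bar\delta_{kj}|\big(\sqrt{N\ell}+\sqrt\ell\,y_k\big).$$
Row $k$ of $\bar\delta$ has norm at most $C\bar\kappa_k$, so $\sum_j(\sum_k|\bar\delta_{kj}|y_k)^2\le CK\bar y^2$. The display is therefore at most $CK\sqrt{N\ell}\|\delta\|_F^2+CK\sqrt\ell\,\|\delta\|_F\,\bar y$.

*Fourth term.* Since $\|T^{-1}\|_{\rm op}\le M$,
$$\tfrac12\mathrm E\|V'\bar\delta+Y\bar\Gamma\|_F^2\ge\tfrac14\mathrm E\|Y\bar\Gamma\|_F^2-\tfrac12\mathrm E\|V'\bar\delta\|_F^2\ge\frac{\bar y^2}{4M^2}-CK^2\ell\,\|\bar\delta\|_F^2 .$$

Combining these bounds with (9) gives
$$\log\frac{\bar\Psi}{\Psi(\Gamma')}\le C\sqrt{N\ell}\big(\|\delta\|_1+K\|\delta\|_F^2\big)+CK\sqrt\ell\,\|\delta\|_F\,\bar y-\frac{\bar y^2}{4M^2}.$$
The last two terms sum to at most $CK^2\ell\|\delta\|_F^2\le CK\sqrt{N\ell}\|\delta\|_F^2$. ∎

### A.3 Detailed proof of Theorem 5.1

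*Step 1: The prior.* Given a graph with $m$ edges, the posterior law of $\pi$ is $\mathrm{Beta}(1+m,(np)^a+\binom p2-m)$. Its mean is at most $p^2(np)^{-a}$, and for $a\ge2$ it stochastically dominates $\mathrm{Beta}(1,2(np)^a)$. Hence, outside posterior probability $3/(np)$, the penalty $\omega=\log\{(1-\pi)/\pi\}$ satisfies
$$(a-4)\ell\le\omega\le(a+1)\ell .$$
Condition on such a $\pi$ and on $\tilde D$. All bounds below are uniform in both.

For a parent set $S$, let $g_S^\kappa$ be the density of $(\kappa_k\tilde D_{kk}^{1/2}\tau\lambda_k\xi_k)_{k\in S}$, with the factors distributed as in (3). It has three properties.

(P1) Integrating out coordinates gives the corresponding density for the remaining set.

(P2) $g_S^\kappa\le g_S^{\kappa'}\exp\{\sum_{k\in S}|\log(\kappa_k/\kappa_k')|\}$.

(P3) If $\kappa\in[1/2,2]^p$ and $t\le1$, then any cube of half-width $t$ centred in $[-M,M]^S$ has mass at least $\{ct/(np)\}^{|S|}$.

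Property (P2) follows from the same bound for the half-Cauchy densities of $\kappa_k\lambda_k$ and $\kappa_k'\lambda_k$. For (P3), restrict $\tau$ and each $\kappa_k\tilde D_{kk}^{1/2}\lambda_k$ to $[1,2]$.

Let $\varpi_j^\kappa=\sum_{S\subseteq\{1,\dots,j-1\}}e^{-\omega|S|}g_S^\kappa$, viewed as a measure for the off-diagonal part of $\Gamma_j$. By Proposition 4.1, the posterior of $T$ is the law of $\operatorname{diag}(\kappa)^{-1}\Gamma$ under the normalization of
$$\mathsf m(d\Gamma)=1\{T\in\Theta\}\,\Xi(\Gamma)\prod_j\varpi_j^\kappa(d\Gamma_j)\,d\kappa_j,\qquad\Xi(\Gamma)=e^{-\sum_jh_j(\Gamma_j)}\Psi(\Gamma).$$
We show that $\mathsf m(\mathcal G^c)\le C(np)^{-1}\mathsf m(\mathcal G)$.

*Step 2: Changing the inaccurate columns.* Take $\Gamma$ with $T\in\Theta$, and abbreviate $\zeta_j=\zeta_j(\Gamma_j)$ and $e_j=e_j(\Gamma_j)$. Let $J$ index the far columns, together with the near columns whose pruned support contains some $k$ with $|\kappa_k-1|>1/2$.

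By (6), each such $k$ indexes a far column, and $\zeta_k\ge N/4$. Apply (7) to the matrix formed by the pruned near columns and by the true columns elsewhere. It shows that the near columns whose pruned support contains a given $k$ have $\sum d_j\le K$. Therefore
$$A\ell\sum_{j\in J}d_j\le\Big(1+\frac{4AK\ell}N\Big)\sum_{j\text{ far}}\zeta_j\le2\sum_{j\in J}\zeta_j.\tag{11}$$

For $j\notin J$, let $\Gamma_j'$ be the pruned column and let $I_j$ be the set of deleted indices. For $j\in J$, let $\Gamma_j'$ be any point of
$$\mathcal B_j=\{\gamma:\ \operatorname{supp}\gamma=F_j,\ \max_k|\gamma_k-T_{0,kj}|\le N^{-1/2}\}.$$
Then $\Gamma'\in\mathcal G$. Call $(J,(I_j)_{j\notin J})$ the *pattern* of $\Gamma$. If $\Gamma\notin\mathcal G$, at least one set in its pattern is nonempty.

*Step 3: Comparing densities.* Define $\bar h_j$ as $h_j$ with $\log\gamma_j$ replaced by $\log\max(\gamma_j,1/4)$. This absorbs the last term of Lemma A.4. For $j\in J$ and $u=\Gamma_j-T_{0,j}$,
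$$\bar h_j(\Gamma_j)-h_j(T_{0,j})=\{\langle\varepsilon_j,Wu\rangle-(N-1)(\kappa_j-1)\}+\tfrac12\|Wu\|^2+(N-1)(\kappa_j-1-\log\bar\kappa_j).$$
The last term is nonnegative, because $\log x\le x-1$ and $\log4>1$. By Lemma A.1(a),
$$\bar h_j(\Gamma_j)-h_j(T_{0,j})\ge cN\|u\|^2-C\sqrt{N\ell}\|u\|_1.\tag{12}$$
The same expansion gives $h_j(\Gamma_j')-h_j(T_{0,j})\le Cd_j\ell$. With $\delta=\Gamma-\Gamma'$, we also have
$$\|\delta_j\|_1\le\|u\|_1+d_jN^{-1/2},\qquad N\|\delta_j\|^2\le2N\|u\|^2+2d_j,\qquad\|u\|_1^2\le(d_j+e_j)\|u\|^2 .$$

Now let $j\notin J$ and $k\in I_j$. The definition of pruning gives $|G_{kl}|\le1/t_j$ for all $l\in F_j'$. By (6) and Lemma A.1(a),
$$|\langle W\Gamma_j',W_k\rangle|\le C\sqrt{N\ell}+\|U_j\|_1\big(N/t_j+C\sqrt{N\ell}\big)\le C\sqrt{N\ell}.$$
Hence
$$\bar h_j(\Gamma_j)-h_j(\Gamma_j')\ge cN\|\delta_j\|^2-C\sqrt{N\ell}\|\delta_j\|_1,\qquad\|\delta_j\|_1^2\le|I_j|\,\|\delta_j\|^2.\tag{13}$$

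For $j\notin J$, let $S_j$ be the parent set left after pruning. Let $\varphi^\kappa=\prod_{j\notin J}e^{-\omega|S_j|}g_{S_j}^\kappa$, evaluated at the retained entries. Each $k$ lies in at most $K$ of the sets $S_j$. If it lies in one, then $\kappa_k,\kappa_k'\in[1/2,3/2]$. So (P2) gives
$$\log(\varphi^\kappa/\varphi^{\kappa'})\le2K\|\delta\|_1\le2\sqrt{N\ell}\,\|\delta\|_1 .$$

The quadratic term in Lemma A.4 is at most $Cc_0N\|\delta\|_F^2$. Fix $c_0$ so small that it uses at most half of the quadratic terms in (12) and (13). Young's inequality then gives
$$\log\frac{\Xi(\Gamma)\varphi^\kappa}{\Xi(\Gamma')\varphi^{\kappa'}}\le\sum_{j\in J}\{-c\zeta_j+C\ell(d_j+e_j)\}+C\ell\sum_{j\notin J}|I_j|.\tag{14}$$
By (11) and $\zeta_j\ge N(\kappa_j-1)^2$, the right side is at most
$$\sum_{j\in J}\{(C-cA)d_j\ell-(\kappa_j-1)^2+C\ell e_j\}+C\ell\sum_{j\notin J}|I_j|.\tag{15}$$

*Step 4: Summing over patterns.* Fix a pattern and the retained columns $(\Gamma_j')_{j\notin J}$. The bound (15) holds for every choice of $(\Gamma_j')_{j\in J}$ in $\prod_{j\in J}\mathcal B_j$.

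First integrate over the discarded variables. By (P1), the entries in $I_j$ contribute $e^{-\omega|I_j|}$. For $j\in J$, the off-diagonal entries contribute
$$\int e^{C\ell e_j}d\varpi_j^\kappa\le(1+e^{C\ell-\omega})^p\le2,$$
uniformly in $\kappa$, once $a_0$ is large. The integral of $e^{-(\kappa_j-1)^2}$ is also at most $2$.

Next average over the boxes $\mathcal B_j$ with respect to $\prod_{j\in J}\varpi_j^{\kappa'}d\kappa_j'$. By (P3), their total mass is at least
$$\prod_{j\in J}\exp\{-\omega(d_j-1)-Cd_j\ell\}.\tag{16}$$

Finally integrate over the retained columns, summing over their supports. By Lemma A.2, the constraint $T'\in\Theta$ holds for every resulting $\Gamma'$. We obtain
$$\frac{\mathsf m(\text{pattern})}{\mathsf m(\mathcal G)}\le\prod_{j\in J}e^{(\omega+C\ell-cA\ell)d_j}\prod_{j\notin J}e^{(C\ell-\omega)|I_j|}.$$
Choose $a_0$, and then $A$, so large that this is at most $\exp\{-3\ell(|J|+\sum_{j\notin J}|I_j|)\}$. Summing over the patterns with a nonempty set gives
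$$\mathsf m(\mathcal G^c)/\mathsf m(\mathcal G)\le(1+e^{-3\ell})^{p+p^2}-1\le C/(np).$$

*Step 5: Operator norms.* For $\Gamma\in\mathcal G$, (7) gives $\|\Gamma-T_0\|_{\rm op}\le C_A\epsilon_n$. Hence $\max_j|\kappa_j-1|\le C_A\epsilon_n$ and $\|T-T_0\|_{\rm op}\le C_A\epsilon_n$. On $\Theta$, the maps in (1) and $\Omega=LD^{-1}L^\top$ are Lipschitz in operator norm, with a constant depending only on $M$. Together with Lemma A.1, this proves the first assertion.

*Step 6: The unconditioned prior.* Suppose that $s_0+1=o(K)$. Assumption 3 follows from $s(\infty)\le2s_0+1$. Since $\Pi(\cdot\mid R)=\Pi_\star(\cdot\mid R,\Theta)$, it suffices to show that $\mathrm E_0\Pi_\star(\Theta^c\mid R)=O(1/(np))$.

Consider the matrices $T$ with the true support and all entries within $(np)^{-2}$ of those of $T_0$. The true graph has prior mass at least $c(np)^{-as_0}$, so by (P3) these matrices have prior mass at least $e^{-o(K\ell)}$. They satisfy $\|ZT\|_F\le\{1+M/(np)\}\|ZT_0\|_F$. Rescaling the cone in (4) gives $\mathcal L(T)\ge e^{-M}\mathcal L(T_0)$. Thus, for any event $\mathcal E$ determined by the ranks,
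$$\mathrm E_0\{1_{\mathcal E}\,\Pi_\star(\Theta^c\mid R)\}\le e^{o(K\ell)}\int_{\Theta^c}P_T(\mathcal E)\,d\Pi_\star(T).\tag{17}$$

Under $P_T$, let $Z$ be the centred latent sample on the correlation scale. Fix a set $I$ with $|I|\le2K$, and put $b^2=\|\Sigma_{II}\|_{\rm op}\le2K$. As a function of the underlying standard Gaussian variables, $\|Z_I-\hat Z_I\|_F$ is $b$-Lipschitz. By (5), its mean is at most $C\sqrt{K\ell}$. Apply both parts of (F1) with $t=\sqrt{\nu N}/(24b)$. Except with probability $3e^{-cN/b^2}$,
$$\big|N^{-1/2}\|\hat Zv\|-(v^\top\Sigma v)^{1/2}\big|\le\sqrt\nu/8\quad\text{for all unit vectors }v\text{ supported in }I.\tag{18}$$

Let $\mathcal E$ be the event that
$$\tfrac78\nu^{1/2}\le N^{-1/2}\|\hat Zv\|\le\tfrac98\nu^{-1/2}$$
for all unit vectors $v$ with at most $2K$ nonzero entries. Under the truth $b^2\le1/\nu$, so $P_0(\mathcal E^c)\le3(p+1)^{2K}e^{-cN}=O(1/(np))$.

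The prior probability of at least $K$ edges is at most $\binom{p^2}K\mathrm E\pi^K\le\{p^2(np)^{-a}\}^K\le e^{-K\ell}$. Suppose instead that $T\notin\Theta$ has fewer than $K$ edges. By (2), its correlation matrix has an eigenvalue outside $[\nu/2,2/\nu]$. The eigenvector is supported on the non-isolated nodes, of which there are at most $2K$. Then (18) gives $P_T(\mathcal E)\le3e^{-cN/K}\le3e^{-cK\ell}$. The right side of (17) is therefore $O(e^{-cK\ell})$, and $K\to\infty$. ∎

### A.4 Proof of Proposition 5.3

There are at least $\exp\{cm\log(p/m)\}$ subsets of $\{1,\dots,p-1\}$ of size $m$ whose pairwise symmetric differences have size at least $m/2$ (Massart, 2007, Lemma 4.10). For each such set $S$, put $T_{kp}=t$ for $k\in S$ and let all other off-diagonal entries vanish. Here $t^2=c'\log(p/m)/n$.

Since $mt^2\to0$, Assumptions 1–3 hold, and $s_*=2m+1$. By (1), the nonzero off-diagonal entries of $L$ equal $t/\sqrt{1+mt^2}$. Distinct factors are therefore at least $t\sqrt m/2$ apart in operator norm. Each latent sample has Kullback–Leibler divergence $nmt^2/2$ from the sample under the empty graph. For small $c'$, Fano's inequality gives the claim, because $\log(p/m)\asymp\ell$. ∎

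### A.5 Proof of Theorem 5.4

We have $|T_{0,kj}|\ge\sqrt\nu\,|L_{0,kj}|$. If $\nu C_2^2>2A\bar d$, the support of every near column therefore contains $F_j$.

Define $J$ as in Step 2, and let $J'=\{j\notin J:e_j\ge1\}$. Replace the columns in $J\cup J'$ by points of the boxes $\mathcal B_j$. All other columns have support $F_j$ and stay unchanged. Step 3 gives (14) with $J\cup J'$ in place of $J$ and with no sets $I_j$. As before, (11) and Step 4 give a factor of at most $e^{-3\ell}$ for each $j\in J$.

For $j\in J'$, the parent set contains all true parents and at least one other node. Integrating the discarded column gives at most
$$2e^{Cd_j\ell}\,e^{-\omega(d_j-1)}\{(1+e^{C\ell-\omega})^p-1\}.$$
Dividing by its factor in (16) leaves at most $e^{C\bar d\ell-\omega}$, which is at most $e^{-3\ell}$ when $a\ge C\bar d+7$.

If $\mathcal D\ne\mathcal D_0$, then $J\cup J'$ is nonempty. On the event of Lemma A.1, and given the hyperparameters of Step 1, this has posterior probability at most $(1+2e^{-3\ell})^p-1=O(1/(np))$. ∎
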